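# A Barrier-Metric Quasi-Newton Method with Near-Optimal Complexity for Linearly Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel problems whose strongly convex lower level is restricted to a polytope and smoothed by a logarithmic barrier of weight $\mu$. Hong and Grigas reach $\|\nabla F_\mu\|^2\le\epsilon$ for the smoothed objective $F_\mu$ in $\widetilde O(\epsilon^{-3/2})$ first-order iterations, with a constant that depends on the polytope and diverges as $\mu\to0$. Under weaker regularity assumptions, we show that
$$\widetilde O\big(\epsilon^{-1}+\mu^{-3/10}\epsilon^{-9/10}+\mu^{-1/2}\epsilon^{-4/5}\big)$$
gradient evaluations suffice. The hidden constant is independent of $\mu$, the polytope and the dimensions. For $\epsilon\le\mu^2$ we prove a lower bound for all deterministic first-order methods that matches up to logarithmic factors. Thus the constraints add essentially no cost when $\epsilon\le\mu^3$, and they cost a factor $(\epsilon/\mu^3)^{1/10}$ when $\mu^3\le\epsilon\le\mu^2$. The upper bound rests on the fact that the curvature created by the barrier is bounded in Frobenius norm, so it can be learned from few gradient differences. Under upper-level noise, we reduce the sample complexity from $\widetilde O(\epsilon^{-5/2})$ to $O(\epsilon^{-7/4})$, with a leading term free of $\mu$.

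## 1 Introduction

In toll design, pricing and hyperparameter selection, a leader optimizes against a follower whose choices obey linear constraints. A standard model is
$$\min_{x\in\mathbb R^{d_x}}F(x):=f(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in Y}g(x,y),\qquad Y=\{y:Ay\le b\}.$$
The function $F$ can have kinks where the follower's active set changes. Adding $\mu$ times the logarithmic barrier to $g$ removes them and produces a differentiable objective $F_\mu$. As in Hong and Grigas [1], we call $x$ *$\epsilon$-stationary* if $\|\nabla F_\mu(x)\|^2\le\epsilon$. All rates quoted below are converted to this squared convention.

The main theorem of [1] finds such a point in $\widetilde O(\epsilon^{-3/2})$ iterations using only gradients of $f$ and $g$. It treats $\mu$ as fixed, and its smoothness constant for $F_\mu$ grows like $\mu^{-3}$. Since $F_\mu$ approximates $F$ only for small $\mu$, the dependence on $\mu$ matters.

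Even the sharp smoothness constant is of order $\mu^{-1/2}$, so the usual analysis of gradient descent gives $O(\mu^{-1/2}\epsilon^{-1})$ steps. We show that this product is not the true complexity. Our bounds are expressed through
$$\mathcal K(\mu,\epsilon):=\epsilon^{-1}+\mu^{-3/10}\epsilon^{-9/10}+\mu^{-1/2}\epsilon^{-4/5}.$$
The first term is the largest for $\epsilon\le\mu^3$, and the second is the largest for $\mu^3\le\epsilon\le\mu^2$.

### 1.1 Our Contributions

- **Frobenius control of barrier curvature.** The Hessian of $F_\mu$ is the sum of a part bounded independently of $\mu$ and a part of Frobenius norm $O(\mu^{-1/2})$. This holds for every polytope, however degenerate (Proposition 1).
- **A faster first-order method.** We find an $\epsilon$-stationary point with $O(\mathcal K\log(2/\epsilon))$ gradient evaluations (Theorem 1).
- **A matching lower bound.** For $\epsilon\le\mu^2$, every deterministic first-order method needs $\widetilde\Omega(\mathcal K)$ queries, even if it knows $A$ and $b$ and has unlimited computation (Theorem 2).
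- **Upper-level noise.** If $\nabla^2f$ is Lipschitz, as assumed in [1], then $O(\sigma^2\epsilon^{-7/4}+\mathcal K)$ stochastic gradients of $f$ suffice. The noise needs only to have variance at most $\sigma^2$ (Theorem 3).

### 1.2 Related Work

The proxy gradient used in [1] and here is due to Kwon et al. [2]. For unconstrained lower levels, Chen, Ma and Zhang [3] sharpened its analysis to $\widetilde O(\epsilon^{-1})$, and to $\widetilde O(\epsilon^{-2})$ under upper-level noise. Barrier smoothing of the lower level appears in Tsaknakis et al. [4] and Jiang et al. [5]. The latter allow coupled constraints, use implicit gradients, and assume linearly independent active constraints. They obtain $\widetilde O(\mu^{-9/2}\epsilon^{-1})$, or $\widetilde O(\mu^{-3/2}\epsilon^{-1})$ when certain bounds are known. Kornowski et al. [6] study a different target, Goldstein stationarity of $F$. The exponent $\epsilon^{-1}$ at fixed $\mu$ is therefore to be expected. What is new here is the joint dependence on $(\mu,\epsilon)$, its uniformity over polytopes, and its optimality.

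Several of our tools are borrowed. Proposition 1 is a bilevel counterpart of the strong self-concordance of Laddha, Lee and Vempala [7]. The outer loop is the online-to-nonconvex conversion of Cutkosky et al. [8], with the quasi-Newton hints of Jiang et al. [9] and the extrapolated gradient and negative regret terms of Patitucci et al. [10]. Mokhtari and Patitucci [11] combine that conversion with a finite-difference Hessian model. Charging failed steps to a Frobenius potential follows Karmarkar et al. [12].

The lower bound starts from the zero-chains and resisting rotations of Carmon et al. [13]. Slowing a chain down with long quadratic pieces is also a known device; see, for example, [14, 15]. Our addition is a fixed, known polytope whose barrier stiffens a different hidden subspace in each phase. The stochastic result uses implicit gradient transport [16, 17].

## 2 Problem Formulation and Algorithm

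Let $Y=\{y\in\mathbb R^{d_y}:Ay\le b\}$ be compact, with $m$ constraints and a strictly feasible point. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1 (Objective regularity).** There are $0<\rho\le1\le\ell$ such that, on $\mathbb R^{d_x}\times Y$:

- (A1) $\nabla f$ and $\nabla g$ are $\ell$-Lipschitz.
- (A2) $g(x,\cdot)$ is $\rho$-strongly convex.
- (A3) $g\in C^2$ and $\nabla^2g$ is $\ell$-Lipschitz.
- (A4) $\|\nabla_yf\|\le\ell$.

This is Assumption 1 of [1] without the Lipschitz condition on $\nabla^2f$ and without the bounds on $\nabla_xf$ and $\nabla_xg$.

Throughout, $\mu,\epsilon\in(0,1]$ and
$$\nu:=\sqrt\mu,\qquad\delta:=\sqrt\epsilon .$$
The positive constants $c,C$ may change from line to line. They, and all constants in $O(\cdot)$, depend only on $\ell$ and $\rho$.

### 2.1 Barrier Smoothing

Let $s(y)=b-Ay$, $\phi(y)=-\sum_i\log s_i(y)$ and $\psi_\mu=g+\mu\phi$. Let $y_\mu^\star(x)$ be the minimizer of $\psi_\mu(x,\cdot)$, and set $F_\mu(x)=f(x,y_\mu^\star(x))$. Write $H=\nabla^2_{yy}\psi_\mu\succeq\rho I$ and $K=\nabla^2_{yx}g\in\mathbb R^{d_y\times d_x}$. By the implicit function theorem, $y^\star_\mu$ is $C^1$, and at $(x,y_\mu^\star(x))$,
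$$Dy_\mu^\star=-H^{-1}K,\qquad\nabla F_\mu=\nabla_xf-K^\top H^{-1}\nabla_yf. \tag{1}$$
In particular, $y_\mu^\star$ is $(\ell/\rho)$-Lipschitz. The smoothing bias is $|F_\mu-F|\le\ell\sqrt{2m\mu/\rho}$ [1, 4].

Call $z\in\operatorname{int}Y$ *warm for $x$* if $\psi_\mu(x,z)-\min\psi_\mu(x,\cdot)\le\mu$. Like [1], we assume a warm start: we are given $x_0$ and a point $z_0$ that is warm for $x_0$. We are also given $\Delta\ge\max\{1,F_\mu(x_0)-\inf F_\mu\}$. The iteration (2) below produces $z_0$ from any interior point, at a one-time cost independent of $\epsilon$.

### 2.2 A Barrier-Metric Quasi-Newton Algorithm

**Lower trackers.** For $0\le t\le\rho/(2\ell)$ let $\psi^t=\psi_\mu+tf$. A *tracker step* on $\psi^t(x,\cdot)$ is
$$y^+=y-\frac{N_y^{-1}\nabla_y\psi^t}{1+\vartheta},\qquad N_y=2\ell I+\mu\nabla^2\phi(y),\qquad\vartheta^2=\frac{\langle\nabla_y\psi^t,N_y^{-1}\nabla_y\psi^t\rangle}{\mu}. \tag{2}$$
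The metric $N_y$ is explicit. Its identity term, absent in [1], makes the contraction rate independent of $\mu$. We run a tracker $z$ on $\psi^0$ and a tracker $y$ on $\psi^t$, and form
$$\hat q(x)=\nabla_xf(x,y)+t^{-1}\big(\nabla_xg(x,y)-\nabla_xg(x,z)\big). \tag{3}$$
Proposition 2 chooses $t$ and the number of steps so that $\|\hat q(x)-\nabla F_\mu(x)\|\le\zeta$ for a prescribed $\zeta$.

**Outer loop.** The method keeps a momentum $p$ and a symmetric matrix $B$ that predicts gradient differences. When the prediction is good, $x$ moves. When it is bad, $B$ is corrected. Let $\Pi_D$ be the projection onto $\{\|p\|\le D\}$. Let $\Pi_F$ be the projection onto $\{\|B\|_F\le C_0/\nu\}$, where $C_0$ is the constant of Proposition 1.

**Algorithm 1.** The parameters are $J,T,D,E,\zeta$. Set $x=x_0$, $p=0$, $B=0$. In each block $j=0,\dots,J-1$, repeat the following *trial* until $T$ trials have been accepted.

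1. Compute $q^0=\hat q(x+p/2)$.
2. Let $d$ minimize $\langle q^0,d\rangle+\frac14\langle B(d-p),d-p\rangle+\frac E2\|d-p\|^2$ over $\|d\|\le D$.
3. Compute $q=\hat q(x+d/2)$. Set $e=d-p$ and $r=q-q^0-\frac12Be$.
4. If $\|r\|\le\max\{E\|e\|,16\zeta\}$, *accept*: record the pair $(x+d/2,\,q)$, then set $x\leftarrow x+d$ and $p\leftarrow\Pi_D(p-q/E)$.
5. Otherwise, *reject*: set $B\leftarrow\Pi_F\Big(B+E\,\dfrac{re^\top+er^\top}{2\|r\|\|e\|}\Big)$.

Let $(\bar x_j,\bar q_j)$ be the average of the pairs recorded in block $j$. Return the $\bar x_j$ with the smallest $\|\bar q_j\|$.

## 3 Convergence Analysis under Dikin Geometry

We first describe the curvature of $F_\mu$ and the cost of one proxy gradient. We then choose the schedule and state the upper and lower bounds. The proofs are in the appendices.

### 3.1 Dikin Geometry

**Proposition 1 (Curvature splitting).** Under Assumption 1 there are a constant $C_0=C_0(\ell,\rho)\ge1$ and symmetric matrices $S(x)$ with the following properties.

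(i) $\|S(x)\|_F\le C_0/\nu$ and $\|S(x)-S(x')\|_F\le C_0\|x-x'\|/\mu$.

(ii) If $x'$ and $x''$ lie within distance $R$ of $x$, then
$$\|\nabla F_\mu(x'')-\nabla F_\mu(x')-S(x)(x''-x')\|\le C_0(1+R/\mu)\|x''-x'\|.$$

By (i), at most $C_0^2/(\mu E^2)$ eigenvalues of $S(x)$ exceed $E$ in absolute value, whatever the number of constraints.

**Proposition 2 (Proxy gradients at logarithmic cost).** Suppose Assumption 1 holds, a warm point for $x$ is known, $\|x'-x\|\le\nu$, and $\zeta\in(0,1]$. Take $t=c\nu\zeta$ for a sufficiently small $c$, and start both trackers at the warm point. After $O(\log(2/\zeta))$ steps, $\|\hat q(x')-\nabla F_\mu(x')\|\le\zeta$. The final $z$ is warm for $x'$ and satisfies $\|z-y^\star_\mu(x')\|\le\nu\zeta$.

### 3.2 Schedules and Convergence Analysis

**Schedule design principle.** Each block stays in a ball of radius $R$ on which $\nabla F_\mu$ is affine up to an error $O(\delta)$. Momentum handles unlearned curvature of size $E$ in about $\sqrt{ER/\delta}$ steps. Keeping the unlearned curvature below $E$ costs about $R/(\nu^3E^2)$ rejections per block. Balancing the two costs gives
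$$R=\frac{\min\{\delta,\nu\sqrt\delta\}}{128C_0},\qquad T=\Big\lceil\Big(\frac{R^3}{\delta^2\nu^3}\Big)^{1/5}\Big\rceil,\qquad J=\Big\lceil\frac{4\Delta}{R\delta}\Big\rceil,$$
$$D=\frac RT,\qquad E=\frac{\delta T^2}{16R},\qquad\zeta=\frac\delta{256}. \tag{4}$$

**Theorem 1 (Deterministic convergence).** Under Assumption 1, Algorithm 1 with schedule (4) returns an $\epsilon$-stationary point of $F_\mu$ after $O(\Delta\,\mathcal K(\mu,\epsilon))$ trials. Each trial uses $O(\log(2/\epsilon))$ gradients of $f$ and $g$, as many linear solves with $N_y$, and one trust-region subproblem.

### 3.3 A Matching Lower Bound

A *query* at any point $(x,y)$ returns the values and gradients of $f$ and $g$ there. Algorithms are given $A$, $b$, $\mu$, $x_0=0$ and $y_\mu^\star(0)$.

**Theorem 2 (Lower bound).** There are absolute constants $\ell_0,\epsilon_0,c>0$ such that the following holds whenever $\epsilon\le\min\{\mu^2,\epsilon_0\}$. There are a polytope $Y$ and a dimension $d_x$ for which every deterministic algorithm making fewer than
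$$c\,\mathcal K(\mu,\epsilon)\big/\log^{8/5}(1/\epsilon)$$
queries fails to return an $\epsilon$-stationary point on some pair $(f,g)$. This pair satisfies Assumption 1 with $\ell=\ell_0$ and $\rho=1$, and has $F_\mu(0)-\inf F_\mu\le1$.

For $\epsilon\le\mu^2$, the deterministic complexity of this class is therefore
$$\widetilde\Theta\big(\epsilon^{-1}+\mu^{-3/10}\epsilon^{-9/10}\big).$$

The hard polytope behaves like an electrical network on a binary tree. The upper variable sets the conductances and so connects the root to one leaf. The barrier at that leaf then supplies curvature of nearly the Frobenius norm allowed by Proposition 1. Moving $x$ by $\widetilde O(\nu)$ selects a new leaf, about which earlier queries have revealed almost nothing.

### 3.4 Stochastic Extension

Now let $\nabla g$ be exact, while $\nabla f$ is available through conditionally unbiased samples of variance at most $\sigma^2$.

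**Theorem 3 (Stochastic convergence).** Under Assumption 1, a variant of Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla F_\mu(\hat x)\|^2\le\epsilon$. It uses $O(\Delta\mathcal K\log(2/\epsilon))$ gradients of $g$ in expectation. The number of samples of $\nabla f$ is

(i) $O(\Delta\sigma^2\epsilon^{-2}+\Delta\mathcal K)$ in general;

(ii) $O(\Delta\sigma^2\epsilon^{-7/4}+\Delta\mathcal K)$ if, on all of $\mathbb R^{d_x}\times\mathbb R^{d_y}$, the Hessian $\nabla^2f$ is $\ell$-Lipschitz and samples are available.

Theorem 4 of [1] gives $\widetilde O(\epsilon^{-5/2})$ at fixed $\mu$ and requires almost surely bounded samples.

## 4 Discussion

Theorems 1 and 2 determine the deterministic query complexity, up to logarithms, for $\epsilon\le\mu^2$. This range contains the regime of [1], where $\mu$ is fixed and $\epsilon\to0$. For $\epsilon>\mu^2$ the upper bound still holds, giving for example $\widetilde O(\epsilon^{-13/10})$ at $\mu=\epsilon$, but we do not claim that it is tight there.

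The lower bound concerns deterministic methods and the class in Assumption 1. It does not cover randomized methods or the smaller class of [1], in which $\nabla^2f$ is also Lipschitz. Algorithm 1 stores a $d_x\times d_x$ matrix, so its iterations need more arithmetic than those of [1], and we have not tested it numerically. As in [1], all stationarity guarantees are for $F_\mu$.

## A Proofs for Section 3.1

At a point $(x,y)$ with $y\in\operatorname{int}Y$, put
$$G=\nabla_{yy}^2g,\qquad\Lambda=\nu\operatorname{Diag}(s(y))^{-1}A,\qquad H=G+\Lambda^\top\Lambda,\qquad W=\Lambda H^{-1}.$$
Since $H\succeq\Lambda^\top\Lambda$ and $H\succeq\rho I$, we have $\|\Lambda H^{-1}\Lambda^\top\|\le1$ and $\|W\|\le\rho^{-1/2}$. No other property of $A$ is used.

Consider a $C^1$ curve $(x(\tau),y(\tau))$ with $\|\dot x\|,\|\dot y\|,\|\Lambda\dot y\|\le C$. The matrices above, as well as $K$ and $\nabla f$, are locally Lipschitz in $\tau$. They are therefore integrals of their almost-everywhere derivatives. The derivatives of $G$, $K$ and $\nabla f$ have norm at most $C$.

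Set $\Sigma=\operatorname{Diag}(\Lambda\dot y)/\nu$, so that $\|\Sigma\|\le C/\nu$. From $\dot s=-A\dot y$ we get $\dot\Lambda=\Sigma\Lambda$, and hence
$$\frac{d}{d\tau}H^{-1}=-H^{-1}\dot GH^{-1}-2W^\top\Sigma W,\qquad\dot W=\Sigma W-W\dot GH^{-1}-2(\Lambda H^{-1}\Lambda^\top)\Sigma W. \tag{5}$$
Both right-hand sides have norm at most $C/\nu$.

### A.1 Proof of Proposition 1

At $(x,y^\star_\mu(x))$ let $M=WK$ and $\omega=W\nabla_yf\in\mathbb R^m$, so that $\|M\|,\|\omega\|\le C$. Define
$$S(x)=-\frac2\nu M^\top\operatorname{Diag}(\omega)M. \tag{6}$$
Move $x$ in a unit direction $u$, with $y=y_\mu^\star(x)$. By (1), $\|\dot y\|\le C$ and $\Lambda\dot y=-Mu$. So (5) applies and gives $\|\dot M\|,\|\dot\omega\|\le C/\nu$.

**(i)** For any matrices $X,X'$ we have $\|X^\top\operatorname{Diag}(\omega)X'\|_F\le\|X\|\|\omega\|\|X'\|$. This gives $\|S\|_F\le C/\nu$. With the product rule it gives $\|\dot S\|_F\le C/\mu$.

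**(ii)** Differentiate the formula for $\nabla F_\mu$ in (1) using (5). Every term has norm at most $C$, except
$$2K^\top W^\top\Sigma W\nabla_yf=2M^\top\Sigma\omega=S(x)u.$$
Integrate along the segment $[x',x'']$. On this segment, (i) shows that $S$ differs from $S(x)$ by at most $CR/\mu$. ∎

### A.2 Proof of Proposition 2

**Bias.** Fix $x'$. Let $y^t$ minimize $\psi^t(x',\cdot)$, and let $v=\nabla_yf(x',y^t)$. For $\tau\in[0,t]$ let $y(\tau)$ minimize $\psi_\mu(x',\cdot)+\tau\langle v,\cdot\rangle$. The optimality conditions give $y(0)=y^0$ and $y(t)=y^t$. Moreover $\dot y=-H^{-1}v$ and $\Lambda\dot y=-Wv$.

By (5), $\dot y$ is $(C/\nu)$-Lipschitz. Also $\|y^t-y^0\|\le Ct$, so $\|v-\nabla_yf(x',y^0)\|\le Ct$. With $H$ and $\nabla_yf$ evaluated at $(x',y^0)$, we conclude that
$$\|y^t-y^0+tH^{-1}\nabla_yf\|\le Ct^2/\nu.$$
Expanding $\nabla_xg$ in (3) by (A3) and comparing with (1) yields
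$$\|\hat q(x')-\nabla F_\mu(x')\|\le\frac{Ct}\nu+\frac Ct\big(\|y-y^t\|+\|z-y^0\|\big).$$
Take $t=c\nu\zeta$. By strong convexity, all claims follow once both optimality gaps are at most $c'\mu\zeta^4$, for a small constant $c'$.

**Initial gap.** The function $\psi^t(x',\cdot)-\psi^0(x,\cdot)$ is $2\ell\nu$-Lipschitz, and $\psi^t(x',\cdot)$ is $(\rho/2)$-strongly convex. The gap $\mathcal G$ of the warm point for $\psi^t(x',\cdot)$ therefore satisfies $\mathcal G\le\mu+2\ell\nu\sqrt{4\mathcal G/\rho}$. Hence $\mathcal G\le C\mu$. The same holds for $t=0$.

**Contraction.** We use two facts about a standard self-concordant function with Newton decrement $\vartheta$ [18, §4.1.5].

- The Newton step damped by $1/(1+\vartheta)$ stays in the domain. It lowers the value by at least $\vartheta-\log(1+\vartheta)\ge\frac14\min\{\vartheta^2,1\}$.
- If $\vartheta\le\frac12$, the optimality gap is at most $-\vartheta-\log(1-\vartheta)\le\vartheta^2$.

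Let $m_a$ be the linearization of $g+tf$ at $y$, plus $\frac a2\|\cdot-y\|^2+\mu\phi$. Then $m_{\rho/2}\le\psi^t\le m_{2\ell}$, with equality at $y$, and each $m_a/\mu$ is standard self-concordant.

Step (2) is the damped Newton step for $m_{2\ell}/\mu$. It therefore lowers $\psi^t$ by at least $\frac\mu4\min\{\vartheta^2,1\}$. With $\kappa=4\ell/\rho$, the decrement of $m_{\rho/2}/\mu$ is at most $\sqrt\kappa\,\vartheta$. So the current gap satisfies $\mathcal G\le\kappa\mu\vartheta^2$ whenever $\kappa\vartheta^2\le\frac14$.

In all cases, one step lowers $\mathcal G$ by at least $\min\{\mathcal G,\mu\}/(16\kappa)$. Going from $C\mu$ to $c'\mu\zeta^4$ thus takes $O(\log(2/\zeta))$ steps. ∎

## B Proof of Theorem 1

Successive evaluation points of $\hat q$ are at most $D\le\nu$ apart, and the first is $x_0$. So Proposition 2 applies to every call. Let $\gamma=C_0(1+R/\mu)$. Schedule (4) gives
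$$\gamma R\le\delta/64,\qquad E\ge4\gamma.$$

### B.1 Descent over One Block

**One accepted trial.** Let $p^+$ be the new momentum, and let $\|u\|\le D$. First-order optimality of $d$ and of the projection gives
$$\langle q-r+E(d-p),\,p^+-d\rangle\ge0,\qquad\langle q+E(p^+-p),\,u-p^+\rangle\ge0.$$
Write $\langle q,d-u\rangle=\langle q,p^+-u\rangle+\langle q-r,d-p^+\rangle+\langle r,d-p^+\rangle$. The three-point identity and Young's inequality yield
$$\langle q,d-u\rangle\le\frac E2\big(\|p-u\|^2-\|p^+-u\|^2\big)-\frac E2\|e\|^2+\frac{\|r\|^2}{2E}.$$
By the acceptance test, the last two terms sum to at most $128\zeta^2/E$.

Next apply Proposition 1(ii) to the points $x+\tau d$ and $x+d/2$, and integrate over $\tau\in[0,1]$. The term involving $S(x)$ integrates to zero, so
$$F_\mu(x+d)-F_\mu(x)\le\langle q,d\rangle+\zeta D+\gamma D^2/4.$$

**Summation.** Let $x^j$ be the iterate at the start of block $j$. Sum both inequalities over the accepted trials of the block, with $u=-D\bar q_j/\|\bar q_j\|$ (or $u=0$ if $\bar q_j=0$). This gives
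$$R\|\bar q_j\|\le F_\mu(x^j)-F_\mu(x^{j+1})+2ED^2+\frac{128T\zeta^2}E+\zeta R+\frac{\gamma R^2}4.$$
The last four terms total at most $R\delta(\frac18+\frac1{32}+\frac1{256}+\frac1{256})\le R\delta/4$.

The recorded points lie within distance $R$ of $x^j$ and of their mean $\bar x_j$. Averaging Proposition 1(ii) over them cancels the linear term. We obtain
$$\|\bar q_j\|\le\frac{F_\mu(x^j)-F_\mu(x^{j+1})}R+\frac\delta4,\qquad\|\nabla F_\mu(\bar x_j)-\bar q_j\|\le\gamma R+\zeta\le\frac\delta4. \tag{7}$$
These bounds hold whatever the values of $B$ and $p$ at the start of the block. Averaging over $j$ gives $\min_j\|\bar q_j\|\le\delta/2$. Hence the output has gradient norm at most $\delta$.

### B.2 Counting Trials

We use the potential $\|B-S(x)\|_F^2$, which starts at no more than $C_0^2/\mu$.

**Rejections.** In a rejected trial $e\ne0$, since $e=0$ would give $\|r\|\le2\zeta$. By Proposition 1(ii),
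$$\big\|r-\tfrac12(S(x)-B)e\big\|\le\tfrac\gamma2\|e\|+2\zeta\le\tfrac14\|r\|.$$
Therefore $r^\top(S(x)-B)e\ge\frac32\|r\|^2\ge E\|r\|\|e\|$.

The matrix added to $B$ thus has Frobenius norm at most $E$, and its inner product with $S(x)-B$ is at least $E^2$. The projection $\Pi_F$ does not increase the distance to $S(x)$. So each rejection lowers the potential by at least $E^2$.

**Acceptances.** By Proposition 1(i), each of the $JT$ acceptances raises the potential by at most $4C_0^2D/\nu^3$.

Since $JR\ge1$, the number of rejections is at most
$$\frac{CJR}{\nu^3E^2}=\frac{256\,CJR^3}{\nu^3\delta^2T^4}=O(JT).$$
Finally,
$$JT\le C\Delta\big(R^{-1}\delta^{-1}+R^{-2/5}\delta^{-7/5}\nu^{-3/5}\big)\le C\Delta\big(\delta^{-2}+\nu^{-3/5}\delta^{-9/5}+\nu^{-1}\delta^{-8/5}\big)=C\Delta\mathcal K.\qquad∎$$

## C Proof of Theorem 2

Symbols introduced in this appendix are local to it, and all constants are absolute. The small constants $c_1,c_2\le1$ are fixed below, and $\epsilon_0$ is then taken small enough. Put
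$$L=\lceil10\log_2(1/\delta)\rceil,\qquad k=\big\lfloor c_1\big(\delta/(L\nu)^3\big)^{1/5}\big\rfloor.$$

**The case $k=0$.** Here $\mathcal K\le CL^{3/5}/\epsilon$. By [13], deterministic methods need $\Omega(1/\epsilon)$ queries to reach $\|\nabla f\|^2\le\epsilon$ on functions $f(x)$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$, in a dimension depending only on $\epsilon$. Taking $g=y^2/2$ and $Y=[-1,1]$ proves the theorem in this case.

**Parameters for $k\ge1$.** Now $\nu^3\le\delta\le\nu^2$. Thus $\nu$ is small, $k\le\nu^{-1/5}$, and $\mathcal K\le3\nu^{-3/5}\delta^{-9/5}$. Set
$$\eta=4\delta,\qquad h=\lceil3L\nu/\eta\rceil+1,\qquad n=4hk.$$
Let $P$ be the largest power of two not exceeding $c_2/(Lh\eta^2)$, and let $N=P(1+h(k+1))$. For small $\epsilon_0$,
$$\max\{L+2,1/\nu\}\le h\le CL\nu/\delta,\qquad2\le P\le\delta^{-2},\qquad\frac{ck}{L\delta^2}\le N\le\delta^{-3}. \tag{8}$$
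In particular $N\ge c\mathcal K/L^{8/5}$. We show that fewer than $N$ queries do not suffice.

### C.1 The Polytope

Take the complete binary tree of depth $L$. The lower variable $y=(z,w,u)$ has a scalar $z_v$ for each node, a scalar $w_e$ for each edge, and a block $u_\theta\in\mathbb R^n$ for each leaf. For an edge $e=vv'$ write $t_e=z_v-z_{v'}$. For a leaf write $r_\theta=\nu+z_\theta/\sqrt n$. Define $Y$ by
$$|z_{\rm root}|\le1,\qquad|t_e|\le w_e\le1,\qquad|u_{\theta,i}|\le r_\theta,$$
where each absolute value stands for two inequalities. This polytope is compact and has a strictly feasible point.

For vectors $\bar w,\bar u$, let $Z(\bar w,\bar u)$ be the coordinate $z_{\rm root}$ of the minimizer of $g_{\bar w,\bar u}+\mu\phi$, where
$$g_{\bar w,\bar u}(y)=\tfrac12\|y\|^2-\langle\bar w,w\rangle-\langle\bar u,u\rangle+2\nu\sqrt n\sum_{\text{leaves }\theta}z_\theta.$$
Call an edge *tight* if $\bar w_e\le-3L\nu$ and *loose* if $\bar w_e\ge0$. Say that $\bar w$ *selects* the leaf $\theta$ if all edges on the path from the root to $\theta$ are tight and all edges branching off this path are loose.

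**Lemma 1 (Switchable curvature).**

(i) $\nabla_{\bar u}Z=\Gamma\bar u$ for a nonnegative diagonal matrix $\Gamma=\Gamma(\bar w,\bar u)$. Also $Z\ge0$ and $Z(\bar w,0)=0$.

(ii) If $\|\bar u\|\le\nu/4$, then $\|\Gamma\|\le C/(\nu\sqrt n)$ and $|\partial Z/\partial\bar w_e|\le3\|\bar u\|^2/(\mu\sqrt n)$ for every $e$.

(iii) If moreover $\bar w$ selects $\theta$, the diagonal entries of $\Gamma$ in block $\theta$ are at least $c/(L\nu\sqrt n)$.

*Proof.* **Eliminating $w$ and $u$.** Minimizing over these variables leaves
$$\mathcal R(z)=\tfrac12\|z\|^2-\mu\log(1-z_{\rm root}^2)+\sum_e\mathcal E(t_e,\bar w_e)+\sum_{\theta,i}\mathcal L(r_\theta,\bar u_{\theta,i}),$$
where
$$\mathcal E(t,\bar w)=\min_{|t|<w<1}\big\{\tfrac12w^2-\bar ww-\mu\log(w^2-t^2)-\mu\log(1-w)\big\},$$
$$\mathcal L(r,\bar u)=2\nu(r-\nu)+\min_{|u|<r}\big\{\tfrac12u^2-\bar uu-\mu\log(r^2-u^2)\big\}.$$
Both functions are smooth, and convex in their first argument. Below, $w$ and $u$ denote the minimizers and subscripts denote partial derivatives.

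For $\mathcal E$, put $\alpha=\mu/(w-t)^2$, $\beta=\mu/(w+t)^2$ and $\varsigma=1+\mu/(1-w)^2$. Implicit differentiation gives
$$\mathcal E_t=\frac{2\mu t}{w^2-t^2},\qquad|\mathcal E_{t\bar w}|=\frac{|\alpha-\beta|}{\varsigma+\alpha+\beta}\le\frac{2|t|}w,$$
$$\mathcal E_{tt}=\alpha+\beta-\frac{(\alpha-\beta)^2}{\varsigma+\alpha+\beta}\in\Big[\frac\mu{w^2},\,\alpha+\beta\Big]. \tag{9}$$
The lower bound in (9) uses $4\alpha\beta/(\alpha+\beta)=2\mu/(w^2+t^2)$.

For $\mathcal L$, put $\alpha'=\mu/(r-u)^2$ and $\beta'=\mu/(r+u)^2$. Optimality reads $\bar u=u\,(1+2\mu/(r^2-u^2))$, so $|u|\le|\bar u|$. We also have $0\le\mathcal L_{rr}\le\alpha'+\beta'$ and
$$-\mathcal L_{r\bar u}=\frac{\alpha'-\beta'}{1+\alpha'+\beta'}=\varkappa\bar u,\qquad\varkappa:=\frac{4\mu r}{(r^2-u^2)(r^2-u^2+2\mu)(1+\alpha'+\beta')}>0.$$

**(i)** At the minimizer, $\nabla^2\mathcal R$ is a diagonal matrix with entries $d_v\ge1$ plus the Laplacian of the tree with weights $c_e=\mathcal E_{tt}>0$. Let $\pi$ solve $\nabla^2\mathcal R\,\pi=\mathbf 1_{\rm root}$, where $\mathbf 1_{\rm root}$ is the unit vector of the root. The row of a smallest entry of $\pi$ shows that $\pi\ge0$. Summing all rows gives $\sum_vd_v\pi_v=1$, so $\pi\le1$.

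Differentiating $\nabla\mathcal R=0$ gives
$$\frac{\partial Z}{\partial\bar u_{\theta,i}}=\frac{\pi_\theta\varkappa_{\theta,i}}{\sqrt n}\,\bar u_{\theta,i},\qquad\Big|\frac{\partial Z}{\partial\bar w_e}\Big|\le\frac{2|t_e|}{w_e}. \tag{10}$$
The first identity defines $\Gamma$. If $\bar u=0$, then $\nabla\mathcal R(0)=0$, so $Z=0$. Since $Z$ is nondecreasing along rays in $\bar u$, we get $Z\ge0$.

**(ii)** Only the leaf entries of $\nabla\mathcal R(0)$ can be nonzero. They equal $-n^{-1/2}\sum_i2\nu u_{\theta,i}^2/(\nu^2-u_{\theta,i}^2)$, with $u$ taken at $r=\nu$. Hence
$$\|\nabla\mathcal R(0)\|\le\iota:=\frac{3\|\bar u\|^2}{\nu\sqrt n}\le\frac\nu4.$$
Each term of $\mathcal R$ has a monotone gradient. At the minimizer $z$ this gives
$$\|z\|^2+\sum_e\frac{2\mu t_e^2}{w_e^2}\le\langle\nabla\mathcal R(z)-\nabla\mathcal R(0),z\rangle\le\iota\|z\|.$$
It follows that $\|z\|\le\iota$ and $|t_e|/w_e\le\iota/(2\nu)\le\frac18$. Therefore $r_\theta\pm u_{\theta,i}\in[\nu/2,3\nu/2]$, which gives $c/\nu\le\varkappa\le C/\nu$ and $d_v\le9$. Now (ii) follows from (10).

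**(iii)** Optimality of $w$ reads
$$w+\frac\mu{1-w}-\bar w=\frac{2\mu w}{w^2-t^2}\in\Big[\frac{2\mu}w,\frac{3\mu}w\Big].$$
On a tight edge this forces $w\le\nu/L$, so $c_e\ge L^2$ by (9). On a loose edge, $w<\nu$ would give $2\nu<2\mu/w\le w+2\mu<2\nu$. So $w\ge\nu$ there, and $c_e\le3$.

Let $v_0,\dots,v_L=\theta$ be the selected path, and let $e_j=v_{j-1}v_j$. Summing the rows of $\nabla^2\mathcal R\,\pi=\mathbf 1_{\rm root}$ over the subtree of $v_j$ shows that $\pi_{v_{j-1}}\ge\pi_{v_j}$. Summing over $v_j,\dots,v_L$ only then gives
$$c_{e_j}(\pi_{v_{j-1}}-\pi_{v_j})\le(9+3)L\,\pi_{v_j}.$$
Thus $\pi_{v_0}\le(1+12/L)^L\pi_\theta\le C\pi_\theta$. Summing over the whole path gives $1\le12(L+1)\pi_{v_0}$. Hence $\pi_\theta\ge c/L$, and (10) finishes the proof. ∎

### C.2 The Objectives

**The chain.** Split the coordinates of $\chi\in\mathbb R^N$ into $P$ consecutive *phases*. Phase $p$ consists of a *clock* $\tau_p$ followed by $h$ *strings* of $k+1$ coordinates each. The first and last coordinates of its $i$-th string are $a_{p,i}$ and $b_{p,i}$. Set $\chi_0=1$.

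Let $\mathcal J$ be the set of $j$ such that $j$ and $j+1$ lie in one string, and let $\mathcal J_p$ be its part in phase $p$. For $j\in\mathcal J$ define
$$(\mathsf D\chi)_j=\omega_j\chi_j-\omega_{j+1}\chi_{j+1},$$
where $\omega_j=k^{-1/2}$ at both ends of a string and $\omega_j=1$ inside. Then $\|\mathsf D\|\le2$. We use three further facts.

- (D1) The vector $(1,k^{-1/2},\dots,k^{-1/2},1)$, supported on one string, lies in $\ker\mathsf D$ and has norm at most $\sqrt3$.
- (D2) The $k$ entries of $\mathsf D\chi$ on a string sum to $(a_{p,i}-b_{p,i})/\sqrt k$. So $|a_{p,i}-b_{p,i}|$ is at most $k$ times their Euclidean norm.
- (D3) $\|\Theta\|\le\sqrt2\,k\|\mathsf D^\top\Theta\|$ for all $\Theta$. Indeed, number a string $0,\dots,k$ and write $\upsilon=\mathsf D^\top\Theta$. Then $\Theta_i=\sqrt k\,\upsilon_0+\upsilon_1+\dots+\upsilon_i$, and Cauchy–Schwarz applies.

**The switches.** Number the nodes at depth $\log_2P$ as $1,\dots,P$ from left to right. For $p\ge2$, call the lowest common ancestor of nodes $p-1$ and $p$ *fork $p$*. The forks are exactly the nodes of smaller depth.

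The adversary will choose a leaf $\theta_p$ below node $p$. Let $\mathcal P_p$ consist of the edges on the path from node $p$ to $\theta_p$, together with the two child edges of fork $p$ if $p\ge2$. These sets are disjoint, and $|\mathcal P_p|\le L+2\le h$.

Each edge has a variable $\xi_e$. Put
$$\bar w_e=\begin{cases}\eta(\xi_e-h)&\text{if $e$ is the left child edge of a fork,}\\ \eta(1-\xi_e)&\text{otherwise.}\end{cases}$$
When $\xi_e\le1$, the edge is in its *initial state*: tight in the first case and loose in the second. When $\xi_e\ge h$, it is in the opposite state.

**The potential.** We use three scalar functions.

- $\Psi(t)$ equals $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$.
- $\Phi_i$ vanishes on $(-\infty,-2]$. Its derivative is $1$ on $[-1,i]$, is $0$ outside $(-2,i+1)$, and is linear in between. Thus $0\le\Phi_i\le i+2$.
- $\Omega(0)=0$ and $\Omega'(t)=\max\{-1,\min\{t,1\}\}$.

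Define
$$\begin{aligned}U(\chi,\xi)={}&\sum_{0\le j<N,\ j\notin\mathcal J}\Big[\tfrac12\min\{\chi_{j+1},0\}^2-\Psi(\chi_j)\Phi_2(\chi_{j+1})\Big]-\sum_p\Phi_h(\tau_p-2)\\&+\sum_e\Omega(\xi_e)-2\sum_p\Psi\Big(\frac{\tau_p-1}h\Big)\sum_{e\in\mathcal P_p}\Phi_h(\xi_e).\end{aligned}$$
It has the following properties.

- (U1) $\partial U/\partial\chi_j\le0$ for all $j\ge1$, and $U$ does not depend on the interior coordinates of strings.
- (U2) Suppose $\chi_i=0$ for all $i\ge j$, where $j\ge1$. Then $\partial U/\partial\chi_i=0$ for $i>j$. Also, $U$ and $\nabla U$ do not depend on $\theta_p$ if the index of $\tau_p$ is at least $j$.
- (U3) $U(0)\le0$ and $U\ge-CPLh$.
- (U4) $\nabla U$ is $C$-Lipschitz. In the first three sums, each variable occurs in at most three terms, each with bounded second derivatives. The terms of the last sum involve disjoint variables. Their $\tau\tau$, $\tau\xi$ and $\xi\xi$ Hessian blocks have norms at most $C|\mathcal P_p|/h$, $C\sqrt{|\mathcal P_p|}/h$ and $2$.

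**The instance.** Let $x=(x',x'')$, where $x'\in\mathbb R^{2N}$ and $x''$ is indexed by the edges. Let $V$ have orthonormal columns $V_1,\dots,V_N\in\mathbb R^{2N}$. Let $O$ have orthonormal columns $O_j$, $j\in\mathcal J$, in the space of $u$. Set
$$\chi=V^\top x'/\eta,\qquad\xi=x''/\eta,\qquad\bar u=O\mathsf DV^\top x',$$
$$f(x,y)=z_{\rm root}+\eta^2U(\chi,\xi)+\tfrac12\|\bar u\|^2,\qquad g(x,y)=g_{\bar w,\bar u}(y).$$
The function $g$ is a quadratic with bounded Hessian and $\nabla_{yy}^2g=I$, and $\|\nabla_yf\|=1$. Together with (U4), this gives Assumption 1 with $\rho=1$ and an absolute $\ell_0$. Moreover,
$$F_\mu=Z(\bar w,\bar u)+\eta^2U+\tfrac12\|\bar u\|^2.$$
By Lemma 1(i) and (U3), $F_\mu(0)-\inf F_\mu\le C\eta^2PLh\le1$ for small $c_2$. Neither $Y$ nor $y^\star_\mu(0)$ depends on $V$, $O$ or the leaves $\theta_p$.

Let $\Pi_\theta$ be the projection onto block $\theta$. The adversary will ensure that, for every $p$,
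$$\|(I-\Pi_{\theta_p})\upsilon\|\le2\delta^2\|\upsilon\|\qquad\text{for all }\upsilon\in\operatorname{span}\{O_j:j\in\mathcal J_p\}. \tag{11}$$

### C.3 Large Gradients before the End of the Chain

**Lemma 2.** If (11) holds and $\chi_N=0$, then $\|\nabla F_\mu(x)\|>\delta$.

*Proof.* Suppose $\|\nabla F_\mu(x)\|\le\delta$.

**A priori bounds.** With $\Theta=O^\top(I+\Gamma)\bar u$ we have
$$V^\top\nabla_{x'}F_\mu=\eta\nabla_\chi U+\mathsf D^\top\Theta.$$
The last term vanishes on clocks. On each string, take the inner product with the vector in (D1), which removes that term. By (U1), the two remaining partial derivatives have the same sign. Squaring and summing over strings and clocks gives
$$\eta\|\nabla_\chi U\|\le\sqrt3\,\delta,\qquad\text{so}\qquad\|\nabla_\chi U\|<1. \tag{12}$$
By (D3), $\|\Theta\|\le\sqrt2(1+\sqrt3)k\delta\le4k\delta$. Since $\Gamma\succeq0$ and $\bar u$ lies in the range of $O$, we have $\|\bar u\|^2\le\langle\Theta,O^\top\bar u\rangle$. Hence
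$$\|\bar u\|\le4k\delta\le4\nu^{9/5}\le\nu/4.$$
Lemma 1(ii), with $\delta\le\mu$ and $n\ge1/\nu$, now gives
$$|\partial Z/\partial\bar w_e|\le48k^2\delta/\sqrt n\le48\nu^{1/10}\delta\le\delta.$$
As $\partial F_\mu/\partial x''_e=\eta\,\partial U/\partial\xi_e\pm\partial Z/\partial\bar w_e$, we obtain
$$|\partial U/\partial\xi_e|\le\tfrac12\qquad\text{for every }e. \tag{13}$$

**States of clocks and edges.** Every term of $U$ is nonincreasing in $\chi$. So (12) and (13) imply the following.

- (a) If $0\le j<N$, $j\notin\mathcal J$ and $\chi_j\ge1$, then $\chi_{j+1}>2$. Otherwise $\partial U/\partial\chi_{j+1}\le-1$.
- (b) No clock lies in $[1,h+2]$, since $\Phi_h'(\tau_p-2)=1$ there. Call $p$ *started* if $\tau_p>h+2$. Then $\Psi((\tau_p-1)/h)$ equals $1$ if $p$ is started and $0$ otherwise. By (a), phase $1$ is started.
- (c) If $e\in\mathcal P_p$ and $p$ is started, then $\xi_e>h$, because $\Omega'-2\Phi_h'\le-1$ on $(-\infty,h]$. Every other edge has $|\xi_e|\le\frac12$ and is in its initial state.

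At fork $p$, the right edge is therefore tight and the left edge loose if $p$ is started. The reverse holds otherwise.

Follow tight edges down from the root. If the numbered nodes in the current subtree are $i,\dots,i'$, then $i$ is started, and either $i'=P$ or $i'+1$ is not started. This holds at the root and is preserved at each fork. We thus reach a started $p$ such that $p=P$ or $p+1$ is not started. By (c), $\bar w$ selects $\theta_p$.

**The strings of phase $p$ are stiff.** Decompose $\bar u=\sum_q\bar u_q$ orthogonally, with $\bar u_q\in\operatorname{span}\{O_j:j\in\mathcal J_q\}$. The matrix $\Gamma$ is diagonal and the leaves $\theta_q$ are distinct. So for $q\ne p$, (11) gives
$$|\langle\Gamma\bar u_q,\bar u_p\rangle|\le4\delta^2\|\Gamma\|\|\bar u_q\|\|\bar u_p\|.$$
Also $\sum_q\|\bar u_q\|\le4k\delta\sqrt P$. Using (11) again with Lemma 1(ii) and (iii),
$$4k\delta\|\bar u_p\|\ge\langle\Theta,O^\top\bar u_p\rangle\ge\langle\Gamma\bar u,\bar u_p\rangle\ge\frac{c\|\bar u_p\|^2}{L\nu\sqrt n}-\frac{C\delta^2\sqrt P}{\nu\sqrt n}\,k\delta\|\bar u_p\|.$$
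By (8), $\delta^2\sqrt P\le\nu$, so $\|\bar u_p\|\le CkL\nu\sqrt n\,\delta$. By (D2) and (8), for every $i$,
$$|a_{p,i}-b_{p,i}|\le\frac{k\|\bar u_p\|}\eta\le Ck^{5/2}(L\nu)^{3/2}\delta^{-1/2}\le Cc_1^{5/2}.$$
Fix $c_1$ so that the right-hand side is at most $1$.

**Contradiction.** Since $p$ is started, (a) gives $a_{p,1}>2$. Then $b_{p,1}>1$, so $a_{p,2}>2$, and by induction $b_{p,h}>1$. If $p=P$, this contradicts $b_{P,h}=\chi_N=0$. If $p<P$, then (a) and (b) show that $p+1$ is started, again a contradiction. ∎

### C.4 The Resisting Oracle

Consider an algorithm that makes fewer than $N$ queries. Treat its output, paired with any $y$, as a further query, and repeat it until there are $N$ queries. On receiving query $j$, the adversary makes the following choices.

1. Choose a unit vector $V_j$ orthogonal to $V_1,\dots,V_{j-1}$ and to the $x'$-parts of queries $1,\dots,j$. This is possible in $\mathbb R^{2N}$.

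2. If $j$ is the index of $\tau_p$, let $Q$ be the orthogonal projection onto the span of the $u$-parts of all queries so far and all columns of $O$ chosen so far. Then $\sum_\theta\|Q\Pi_\theta\|_F^2=\operatorname{rank}Q\le2N$. There are $2^L/P$ leaves below node $p$. By (8), one of them, $\theta_p$, satisfies
$$\|Q\Pi_{\theta_p}\|^2\le2NP/2^L\le\delta^4.$$
Put $\mathcal V_p=(I-Q)\operatorname{range}(\Pi_{\theta_p})$. For $\upsilon_0$ in block $\theta_p$, the vector $\upsilon=\upsilon_0-Q\upsilon_0$ has $\|\upsilon\|\ge\frac12\|\upsilon_0\|$ and $\|(I-\Pi_{\theta_p})\upsilon\|\le\delta^2\|\upsilon_0\|$. So $\mathcal V_p$ has dimension $n$, and its vectors satisfy the inequality in (11).

3. If $j\in\mathcal J_p$, choose a unit vector $O_j\in\mathcal V_p$ orthogonal to the earlier columns of phase $p$ and to the $u$-parts of all queries received since $\theta_p$ was chosen. These are at most $hk+h(k+1)<n$ conditions.

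The resulting $V$ and $O$ have orthonormal columns, and (11) holds. At query $j$ we have $\chi_i=0$ and $\langle O_i,u\rangle=0$ for all $i\ge j$.

By (U2) and the bidiagonal form of $\mathsf D$, the values and gradients of $f$ and $g$ at query $j$ depend only on $V_1,\dots,V_j$, on the $O_i$ with $i<j$, and on leaves already chosen. So the adversary can answer each query consistently with the final instance.

The output has $\chi_N=0$. By Lemma 2, it is not $\epsilon$-stationary. ∎

## D Proof of Theorem 3

**The method.** We use schedule (4), for which $c\nu\delta\le R\le\delta$. At the start of block $j$, run the $z$-tracker at $x^j$ to get $z^j$ with $\|z^j-y^\star_\mu(x^j)\|\le R$. By Proposition 2 this takes $O(\log(2/\epsilon))$ gradients of $g$. Put $X_j=(x^j,z^j)$, so that $\|X_j-X_{j-1}\|\le CR$.

Let $m_0$ be the average of $1+\lfloor\sigma^2/\epsilon\rfloor$ samples at $X_0$. For $j\ge1$ set $m_j=(1-\alpha)m_{j-1}+\alpha\hat G_j$. Here $\hat G_j$ averages $1+\lfloor\alpha\sigma^2/\epsilon\rfloor$ samples at a point $X_j'$, where

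- in case (i), $\alpha=R/\delta$ and $X_j'=X_j$;
- in case (ii), $\alpha=R/\sqrt\delta$ and $X_j'=X_{j-1}+(X_j-X_{j-1})/\alpha$.

Obtain $\tilde m_j$ by projecting the $y$-part of $m_j$ onto the ball of radius $\ell$. Run block $j$ with $f$ replaced by the linear function $f_j=\langle\tilde m_j,\cdot\rangle$. This function satisfies Assumption 1 and needs no samples. Return $\bar x_j$, with $j$ drawn uniformly from the $\lceil J/2\rceil$ blocks with the smallest $\|\bar q_j\|$.

The number of samples is $O(J+(1+J\alpha)\sigma^2/\epsilon)$. This is the stated bound in each case.

**Estimation error.** Let $\varepsilon_j=m_j-\nabla f(X_j)$. Then
$$\varepsilon_j=(1-\alpha)\varepsilon_{j-1}+\beta_j+\alpha\big(\hat G_j-\nabla f(X_j')\big),$$
$$\beta_j=(1-\alpha)\nabla f(X_{j-1})+\alpha\nabla f(X_j')-\nabla f(X_j).$$
In case (i), $\|\beta_j\|\le CR=C\alpha\delta$. In case (ii), $X_j=(1-\alpha)X_{j-1}+\alpha X_j'$. The first-order Taylor terms at $X_j$ then cancel, and $\|\beta_j\|\le CR^2/\alpha=C\alpha\delta$.

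Unroll the recursion. The terms $\beta_j$ contribute at most $C\delta$ in norm. The sampling errors, including $\varepsilon_0$, are martingale differences and contribute at most $2\epsilon$ in mean square. Since the projection does not increase the error, $e_j:=\|\tilde m_j-\nabla f(X_j)\|$ satisfies $\mathbb Ee_j^2\le C\epsilon$.

**Stationarity.** By (1), within distance $R$ of $x^j$ the gradients of $f_j(x,y^\star_\mu(x))$ and $F_\mu(x)$ differ by at most $C(e_j+R)$. Applying (7) to $f_j$ therefore gives
$$\|\bar q_j\|\le\frac{F_\mu(x^j)-F_\mu(x^{j+1})}R+C(\delta+e_j),\qquad\|\nabla F_\mu(\bar x_j)\|\le\|\bar q_j\|+C(\delta+e_j).$$
Every block eligible for output has
$$\|\bar q_j\|\le\frac2J\sum_i\|\bar q_i\|\le C\Big(\delta+\frac1J\sum_ie_i\Big).$$
The mean of $e_j^2$ over the eligible blocks is at most $\frac2J\sum_ie_i^2$. Hence $\mathbb E\|\nabla F_\mu(\hat x)\|^2\le C\epsilon$. Running the method with $\epsilon/C$ in place of $\epsilon$ gives the claimed accuracy.

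**Gradients of $g$.** By (6), $S(x)$ is linear in $\nabla_yf$. Replacing $f_{j-1}$ by $f_j$ thus changes $S(x^j)$ by at most $C(e_{j-1}+e_j+R)/\nu$ in Frobenius norm. In expectation, this raises the potential of Appendix B.2 by at most $C\delta/\mu\le CR/\nu^3$. That is the order of the increase already charged to one block, so the expected number of trials is still $O(JT)=O(\Delta\mathcal K)$. ∎
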